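# Tight Complexity of Polyak Step Size Gradient Descent Beyond Homogeneous Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ren, Cui, Atsidakou, Sanghavi and Ho showed that Polyak step size gradient descent reaches the statistical radius $r_n$ in logarithmically many iterations when the smoothness exponent $\beta$ and the Łojasiewicz exponent $\alpha$ of a convex population loss coincide. They asked what happens when the exponents differ. We construct losses on which the method needs $\Omega(r_n^{-(\alpha-\beta)})$ iterations, for every admissible sample loss and from all but an arbitrarily small fraction of initial points. We then prove a matching upper bound, in every dimension and without convexity, for all losses that are subanalytic or have $\lceil\alpha\rceil+2$ continuous derivatives. With one derivative fewer, the method can fail to converge even when $\alpha=\beta$.

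## 1 Introduction

Suppose that we estimate a parameter $\theta^*$ by minimizing a sample loss $f_n$, whose expectation $f$ is minimized at $\theta^*$. The relevant cost of an algorithm is the number of iterations it needs to reach the *statistical radius* $r_n$, below which the sampling error in the gradient may exceed the signal. If $f$ grows like $\|\theta-\theta^*\|^{\alpha+2}$ in its flattest direction and $\alpha>0$, a fixed step size takes on the order of $r_n^{-\alpha}$ iterations.

Ren et al. [1] proved that the Polyak step size [2] takes only $O(\log(1/r_n))$ iterations. Their argument requires the loss to be equally flat in all directions: the Hessian must be $O(\|\theta-\theta^*\|^\beta)$ with $\beta=\alpha$. It also uses convexity of $f$, although their statements do not list it. They leave the case $\beta<\alpha$ open, already for $\theta_1^2+\theta_2^4$, and name nonconvex models such as over-specified matrix factorization as motivation.

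**Known complexity of the Polyak step size.** The standard analysis shows that the distance to $\theta^*$ decreases at every step. This uses convexity [3] or a substitute such as quasar-convexity [4].

The closest work is that of He, Gao, Jiang, Udell and Zhang [5]. Their upper bound under smoothness and Hölder growth covers the noiseless convex case with $\beta=0$, and they give no matching lower bound for that class. Their lower bounds for smooth convex functions use zigzag orbits of period two on a quadratic chosen for the time horizon. They show that these orbits are unstable, so that rounding errors let the method escape. We borrow the idea of a zigzag from them.

Davis, Drusvyatskiy and Jiang [6], and Davis and Drusvyatskiy [7], obtain nearly linear rates under fourth-order growth by inserting short steps between Polyak steps. The plain method appears sublinear in the experiments of [6].

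**Contribution.** We determine how far the theory of [1] extends.

1. **Lower bound.** For all $\beta<\alpha$, the method can need $\Omega(r_n^{-(\alpha-\beta)})$ iterations on one fixed loss. This holds for $\theta_1^2+\theta_2^4$ from suitable initial points. On a related loss the zigzag is stable and captures most initial points, whatever the admissible noise. For $\beta=0$ that loss is convex, and the Polyak step size gains only a constant factor, at best, over a fixed one.
2. **Matching upper bound without convexity.** For every sufficiently smooth or subanalytic loss, $O(r_n^{-(\alpha-\beta)})$ iterations suffice. We replace the distance to $\theta^*$ by a Lyapunov function built from a Lipschitz stratification. Such stratifications were used in [8, 9] to study subgradient methods with prescribed small steps.
3. **Sharp regularity.** The number of derivatives in the upper bound cannot be reduced.

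**Organization.** Section 2 states the results and Section 3 gives examples. The proofs are in Section 4, followed by a discussion in Section 5. Appendix A constructs the Lyapunov function.

**Notation.** We normalize $\theta^*=0$ and $f(0)=0$, and write $r=\|\theta\|$ and $\Lambda(t)=\log(1/t)$. The closed ball of radius $\rho$ about the origin is $\mathbb B(\rho)$, and $\mathbb B=\mathbb B(1)$. Positive constants $c,C$ may change from line to line. They may depend on $f$ and the constants in the assumptions, but never on $n$ or the sample.

## 2 Polyak Step Size Gradient Descent with Two Exponents

### 2.1 Assumptions

Let $f$ and $f_n$ be $C^1$ on a neighborhood of $\mathbb B(\rho)\subset\mathbb R^d$. Let $f$ be positive and $C^2$ away from the origin. We use the assumptions of [1] with the two exponents separated. For $0<r\le\rho$:

- **(W.1)** (Generalized smoothness) $\lambda_{\max}(\nabla^2f(\theta))\le c_1r^\beta$, where $\beta\ge0$.
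- **(W.2)** (Generalized Łojasiewicz property) $\|\nabla f(\theta)\|\ge c_2f(\theta)^{1-1/(\alpha+2)}$.
- **(W.3)** (Stability) $\|\nabla f_n(\theta)-\nabla f(\theta)\|\le c_3r^\gamma\varepsilon$, where $0\le\gamma\le\alpha$.

In applications (W.3) holds with high probability, with a noise level $\varepsilon$ that tends to zero with $n$. We work on that event. As in [1], the statistical radius is
$$r_n=\varepsilon^{1/(\alpha+1-\gamma)}.$$
The upper bound needs one more assumption, which takes the place of convexity.

- **(W.4)** (Regularity) Either $f$ is of class $C^{\lceil\alpha\rceil+2}$ near the origin, or its graph over $\mathbb B(\rho)$ is subanalytic.

Real-analytic and semialgebraic losses satisfy (W.4).

With $f_n^*=\min_{\mathbb B(\rho)}f_n$, the iteration is
$$\theta^{t+1}=\theta^t-\lambda\,\frac{f_n(\theta^t)-f_n^*}{\|\nabla f_n(\theta^t)\|^2}\,\nabla f_n(\theta^t).\tag{1}$$
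We take $\lambda=1$, the Polyak step size, unless stated otherwise. The *population map* is (1) with $f_n=f$. Let $T(R)$ be the first time at which $\|\theta^t\|\le R$, with $T(R)=\infty$ if there is none.

**Lemma 1.** *Assume (W.1)–(W.3), and let $0<r\le\rho/2$.*

*(a) We have $cr^{\alpha+2}\le f(\theta)\le Cr^{\beta+2}$ and $\|\nabla f(\theta)\|^2\le Cr^\beta f(\theta)$. In particular, $\beta\le\alpha$.*

*(b) For every $\nu>0$ there is $C_\nu$ such that, whenever $r\ge C_\nu r_n$,*
$$|f_n(\theta)-f_n^*-f(\theta)|+r\|\nabla f_n(\theta)-\nabla f(\theta)\|\le\nu f(\theta).$$

### 2.2 Lower bound

Let $0\le\beta<\alpha$ and $m=1+(\alpha-\beta)/2$. For $\kappa\in(0,1]$ and $\theta=(x,y)\in\mathbb R^2$, define
$$f^\kappa(\theta)=\frac{\|\theta\|^\beta}{4}\left(\sqrt{x^2+\kappa^2|y|^{2m}}+\sqrt{\kappa^2x^2+|y|^{2m}}\right)^2.$$
For $\kappa=1$ this is $\|\theta\|^\beta(x^2+|y|^{2m})$, a polynomial when $\alpha$ and $\beta$ are even integers. For rational exponents every $f^\kappa$ is semialgebraic, so it satisfies (W.4).

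**Theorem 1.** *Each $f^\kappa$ satisfies (W.1) and (W.2) with $\rho=1$. Moreover, the bound*
$$T(R)\ge cR^{-(\alpha-\beta)}\tag{2}$$
*holds for every $f_n$ satisfying (W.3), in each of the following situations.*

*(i) Let $\kappa=1$. There is $\rho_0>0$ such that, for all $y_0\in(0,\rho_0]$ and $R\in[Cr_n,y_0/2]$, the bound (2) holds from some initial point $(x_0,y_0)$ with $0<x_0<y_0$.*

*(ii) For every $\tau>0$ there are $\kappa\in(0,1)$ and an open set $G$, independent of $n$ and the sample, that occupies at least a fraction $1-\tau$ of every sufficiently small ball about the origin. For each $\theta^0\in G$ there is $R_0(\theta^0)>0$ such that (2) holds for all $R\in[Cr_n,R_0(\theta^0)]$.*

**Comparison with a fixed step size.** For $r\ge Cr_n$, (W.2), (W.3) and Lemma 1(a) give $\|\nabla f_n-\nabla f\|\le\frac12\|\nabla f\|$. A small fixed step therefore decreases $f$ by at least $cf^{2-2/(\alpha+2)}$, and reaches radius $R\ge Cr_n$ in $O(R^{-\alpha})$ iterations. When $\beta=0$, this is the order of (2).

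**Stability of the slow orbits.** When $\beta=0$, the loss $f^\kappa$ is convex with Lipschitz gradient, although it is not twice differentiable at the origin if $\kappa<1$. Part (ii) thus shows that the escape from worst-case orbits found in [5] is not a general feature of smooth convex minimization.

### 2.3 Matching upper bound

The main tool is the following Lyapunov function.

**Proposition 1.** *Let $p$ be $C^1$ near $\mathbb B(\rho)$, with subanalytic graph over $\mathbb B(\rho)$. There is a $C^1$ function $V$ on the open ball such that, for all $\theta\ne\theta'$ in it and $s=\|\theta'-\theta\|$,*
$$V(\theta)=\tfrac12r^2\Lambda(r)+O(r^2),\qquad \nabla V(\theta)=\Lambda(r)\theta+O(r),\tag{3}$$
$$V(\theta')\le V(\theta)+\langle\nabla V(\theta),\theta'-\theta\rangle+\tfrac12s^2\big(\Lambda(s)+C\big),\tag{4}$$
$$\langle\nabla V(\theta),\nabla p(\theta)\rangle=p(\theta)\Lambda(p(\theta))+O(p(\theta))\quad\text{wherever }p(\theta)>0.\tag{5}$$

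The logarithmic terms have exact coefficients, and they dominate the unspecified constants near a minimizer. This allows us to analyze the full Polyak step, and not just a small multiple of it.

**Theorem 2.** *Assume (W.1)–(W.4), and let $0<\lambda<4$. There are $\rho_0,C>0$ such that, for every $\theta^0\in\mathbb B(\rho_0)$ and $R\in[Cr_n,\rho_0]$, the iteration is well defined up to time $T(R)$ and*
$$T(R)\le\begin{cases}CR^{-(\alpha-\beta)},&\beta<\alpha,\\ C\log(1/R),&\beta=\alpha.\end{cases}$$

For rational $\beta<\alpha$, Theorems 1 and 2 show that the worst-case number of Polyak steps needed to reach the statistical radius is
$$\Theta\Big(\varepsilon^{-\frac{\alpha-\beta}{\alpha+1-\gamma}}\Big).$$
The range of $\lambda$ is also sharp, since (1) maps $\theta$ to $(1-\lambda/2)\theta$ when $f_n=\|\theta\|^2$.

At the population level the argument also covers non-isolated minimizers.

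**Corollary 1.** *Let $f$ be real analytic near a local minimizer $\theta^*$, isolated or not, and let $0<\lambda<4$. Run (1) with $f_n=f$ and $f_n^*=f(\theta^*)$, stopping if this value is attained. Every orbit that starts close enough to $\theta^*$ converges to a local minimizer with value $f(\theta^*)$.*

### 2.4 Necessity of the regularity assumption

**Theorem 3.** *Let $d\ge1$, $\alpha\ge0$ and $\tau>0$. There is a loss $f$ of class $C^{\lceil\alpha\rceil+1}$ satisfying (W.1) and (W.2) with $\beta=\alpha$, and an open set $G$ occupying at least a fraction $1-\tau$ of every small ball about the origin, with the following property. If $\theta^0\in G$ and $\varepsilon$ is small enough, depending on $\theta^0$, then for every $f_n$ satisfying (W.3),*
$$\|\theta^t\|\ge\|\theta^0\|/e\quad\text{for all }t.$$

In particular, Lemma 1 and Theorem 1 of [1] need a hypothesis beyond (W.1)–(W.3), such as the convexity used in their proofs.

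## 3 Examples

In the first two examples, $X_1$, $X_2$ and the noise $Z$ are independent standard Gaussians, $\theta^*=0$, and $f_n$ is the mean squared residual. Up to an additive constant, $f_n-f$ is a polynomial of fixed degree. Its coefficients are $O(n^{-1/2})$ with any prescribed probability below one, so (W.3) holds with $\gamma=0$ and $\varepsilon\asymp n^{-1/2}$.

**Partially degenerate regression.** The model $Y=\theta_1X_1+\theta_2^2X_2+Z$ has $f=\theta_1^2+\theta_2^4$, the loss left open in [1]. Here $(\beta,\alpha)=(0,2)$. From the worst local initialization, the Polyak step size takes $\Theta(n^{1/3})$ iterations to reach radius $Cn^{-1/6}$.

**A curved valley.** The model $Y=(\theta_1+\theta_2^2)X_1+\theta_2^4X_2+Z$ has $f=(\theta_1+\theta_2^2)^2+\theta_2^8$ and $(\beta,\alpha)=(0,6)$. On the curve $\theta_1=-\frac32\theta_2^2$,
$$\langle\nabla f(\theta),\theta\rangle=-\tfrac12\theta_2^4+8\theta_2^8,$$
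which is negative for small $\theta_2\ne0$. Every population gradient step from such a point moves away from $\theta^*$, so the distance arguments of [1, 3, 4, 5] fail. Theorem 2 still gives radius $Cn^{-1/14}$ within $O(n^{3/7})$ iterations.

**Over-specified matrix factorization.** The loss $\|UU^\top-M\|_F^2$ is a polynomial in $U$. Corollary 1 gives local convergence of the plain Polyak method at every minimizer, whatever the number of columns of $U$.

## 4 Proofs

### 4.1 Proof of Lemma 1

The function $h=f^{1/(\alpha+2)}$ satisfies $\|\nabla h\|\ge2c$ off the origin, where $2c=c_2/(\alpha+2)$. For small $\theta$, any minimizer of $z\mapsto h(z)+c\|z-\theta\|$ over $\mathbb B(\rho)$ is interior. It must be the origin, because elsewhere a move along $-\nabla h$ decreases this function. Hence $cr\le h(\theta)$. By compactness, $f\ge cr^{\alpha+2}$ on all of $\mathbb B(\rho)$.

On $\mathbb B(2r)$ the Hessian is at most $L=c_1(2r)^\beta$, so $f(\theta)\le Lr^2/2$. Moving a distance $t=\sqrt{2f(\theta)/L}\le r$ against the gradient gives
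$$0\le f(\theta)-t\|\nabla f(\theta)\|+Lt^2/2.$$
Thus $\|\nabla f\|^2\le2Lf$, which proves (a).

Integrating (W.3) gives $|f_n(\theta)-f_n(0)-f(\theta)|\le c_3\varepsilon r^{\gamma+1}$. It follows that
$$0\le f_n(0)-f_n^*\le\sup_{t\ge0}\big(c_3\varepsilon t^{\gamma+1}-ct^{\alpha+2}\big)\le Cr_n^{\alpha+2}.$$
Since $\varepsilon r^{\gamma+1}=(r_n/r)^{\alpha+1-\gamma}r^{\alpha+2}$, part (b) follows from (a). ∎

### 4.2 Proof of Theorem 1

**The assumptions.** Write $f=f^\kappa=r^\beta g$, where $g=\Psi(x^2,|y|^{2m})$ and $\Psi$ is smooth and 1-homogeneous on the closed quadrant minus the origin. The first derivatives of $\Psi$ are bounded. Its second derivatives at $(x^2,|y|^{2m})$ are $O(1/(x^2+|y|^{2m}))$. By the chain rule, $g$ has bounded Hessian on the punctured unit ball, and (W.1) follows.

We also have $f\ge cr^{\alpha+2}$ and $mx\,\partial_xf+y\,\partial_yf\ge2mf$. Hence $\|\nabla f\|\ge2f/r\ge cf^{1-1/(\alpha+2)}$, which is (W.2).

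**The iteration.** For $xy\ne0$ put
$$u=|x|/|y|^m,\qquad q=|x|/|y|.$$
Let $\phi(u)=\sqrt{u^2+\kappa^2}+\sqrt{\kappa^2u^2+1}$ and $\ell(u)=2u\phi'(u)/\phi(u)$. These are defined for $u>0$ and all $\kappa\in[0,1]$, and
$$2-\ell(u)=\frac2{\phi(u)}\left(\frac{\kappa^2}{\sqrt{u^2+\kappa^2}}+\frac1{\sqrt{\kappa^2u^2+1}}\right).$$
Therefore $0<\ell<2$ and, uniformly in $\kappa$,
$$2-\ell(u)+|u\ell'(u)|\le C/u.\tag{6}$$
Set
$$a=\frac{x\,\partial_xf}{f}=\ell+\frac{\beta q^2}{1+q^2},\qquad b=\frac{y\,\partial_yf}{f}=m(2-\ell)+\frac\beta{1+q^2}.$$
The population map is
$$x^+=x\left(1-\frac a{a^2+q^2b^2}\right),\qquad y^+=y\left(1-\frac{q^2b}{a^2+q^2b^2}\right).\tag{7}$$
By Lemma 1(b), when $|y|\ge C_\nu r_n$ the sample map has the same form, with $a$ and $b$ changed by $O(\nu)$.

Note that $q^2=u^2|y|^{\alpha-\beta}$. For $u$ in a compact subset of $(0,\infty)$, and for small $\nu$ and $|y|$, we obtain
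$$u^+=N_\kappa(u)+O(\nu+|y|^{\alpha-\beta}),\qquad 1-C|y|^{\alpha-\beta}\le y^+/y<1,\tag{8}$$
where $N_\kappa(u)=u|1-1/\ell(u)|$. The constants in (8) do not depend on $\kappa$, and for the population map we may take $\nu=0$. The function $N_\kappa(u)$ is jointly continuous, with
$$N_1(u)=\frac{|u^2-1|}{2u},\qquad N_0(u)=\frac{|u-1|}2.$$

By (8), as long as $u\in[1/5,2/3]$, the quantity $|y|^{-(\alpha-\beta)}$ increases by at most a constant per step. This gives the following fact, for small $\rho_0$ and $R\ge C_\nu r_n$.

> **(S)** Suppose that $2R\le|y_0|\le\rho_0$, that $t\le cR^{-(\alpha-\beta)}$, and that $u_0,\dots,u_{t-1}\in[1/5,2/3]$. Then $|y_0|,\dots,|y_t|$ all exceed $R$.

**Proof of (i).** Let $J=[1/2,2/3]$, and note that
$$N_1(1/2)=3/4>2/3,\qquad N_1(2/3)=5/12<1/2.$$
Choose $\nu$ and $\rho_0$ so that the error in the first part of (8) is less than $1/12$ on $J$.

Fix $y_0$. We claim that for each $t\le cR^{-(\alpha-\beta)}$ there is a compact interval $I_t$ of values of $x_0$ on which $u_0,\dots,u_t\in J$, and which $u_t$ maps continuously onto $J$. Start with $I_0=y_0^mJ$. Given $I_t$, fact (S) shows that (8) applies at time $t$. Thus $u_{t+1}$ is continuous on $I_t$ and takes values on both sides of $J$. It therefore maps some subinterval $I_{t+1}$ onto $J$.

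By (S), every point of the last interval satisfies (2).

**Proof of (ii): a trapping region.** The map $N_0$ sends $[1/5,1/2]$ onto $[1/4,2/5]$. Hence, for small $\kappa$, $\nu$ and $\rho_0$, a sample orbit cannot leave
$$\mathcal T=\{1/5<u<1/2,\ 0<|y|<\rho_0\}$$
while $|y|\ge C_\nu r_n$. Here $\rho_0$ does not depend on $\kappa$.

Let $G$ be the set of points whose population orbit enters $\mathcal T$ without first leaving the punctured open unit ball. This set is open. As $\varepsilon\to0$, all admissible sample maps converge to the population map, uniformly on compact subsets of that punctured ball. So for $\theta^0\in G$ and small $\varepsilon$, the sample orbit also enters $\mathcal T$. Its norm up to the time of entry, and its value of $|y|$ at entry, are bounded below in terms of $\theta^0$. The condition $Cr_n\le R\le R_0(\theta^0)$ forces $\varepsilon$ to be small, so (S) gives (2).

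**Proof of (ii): the size of $G$.** By symmetry we follow $(|x|,|y|)$. A typical population orbit passes through three phases: $q$ becomes small, then $u$ falls to constant size, and then the orbit is trapped. We treat the middle phase first.

*Middle phase.* In the coordinates $z=(\log|x|,\log|y|)$, the region $\mathcal M=\{q\le q_0,\ u\ge U\}$ is convex. For small $q_0$ and large $U$, (6) and (7) give on $\mathcal M$
$$z^+=z-(\log2,0)+\mathcal E(z),\qquad \|\mathcal E\|+\|D\mathcal E\|\le C(q^2+1/u).$$
We can choose $q_0$ and $U$ independently of $\kappa$ so that this map is injective on $\mathcal M$ and multiplies both $q$ and $u$ by factors in $[1/3,2/3]$. Every orbit then exits $\mathcal M$ with $u\in[U/3,U)$.

Along such an orbit the error bounds sum to $O(q_0^2+1/U)$. After decreasing $q_0$ and increasing $U$, each iterate up to the exit time is therefore injective, has Jacobian at least $1/2$, and differs from the corresponding translation by at most $1$.

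On a subset of $\mathcal M$ of bounded diameter, the exit time takes boundedly many values. So for any measurable $W\subset[U/3,U]$, the points of that subset that exit with $u\in W$ have area $O(|W|)$ in the coordinates $z$. This bound is uniform in $\kappa$ and in the location of the subset. During this phase $|y|$ changes by at most a factor $e$.

*Last phase.* Since $|N_0(u)-1/3|\le|u-1/3|/2$, a fixed iterate of $N_0$ maps $[U/3,U]$ into $(1/5,1/2)$. Only finitely many starting values hit $0$ on the way. Let $W$ be a relatively open neighborhood of these values, with $|W|$ as small as we wish. By (8) and compactness, for small $\kappa$ and $|y|$, every point with $u\in[U/3,U]\setminus W$ belongs to $G$.

*First phase.* Rescale $\theta=\varrho\zeta$ and let $\varrho\to0$. By (6), the rescaled map converges to the map $F_\infty$ given by (7) with $\ell=2$. The convergence is $C^1$ on compact subsets of the open quadrant, uniformly in $\kappa$.

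For $F_\infty$ we have $q^2b=a-2\ge0$, so $\frac12\le x^+/x<y^+/y\le1$. Thus $F_\infty$ preserves the quadrant, and $q^+$ is a continuous function of $q$ with $0<q^+<q$. It follows that $q\to0$ along every orbit. The Jacobian of $F_\infty$ is analytic and tends to $1/2$ as $q\to0$. It therefore vanishes only on a null set, and preimages of null sets are null.

Consequently, almost every $\zeta$ is the center of a small closed disc that some iterate of $F_\infty$ maps into $\{q<q_0\}$ with nearly constant invertible derivative. Finitely many such discs cover all but a fraction $\tau/2$ of the unit quarter-disc. For small $\varrho$, the same iterates of the rescaled population map are bi-Lipschitz on these discs, uniformly in $\varrho$ and $\kappa$. In the original scale their images lie in $\mathcal M$ and have bounded diameter in the coordinates $z$.

Combining the three phases, the fraction of $\mathbb B(\varrho)$ outside $G$ is at most $\tau/2+C_\tau|W|$. Choose $W$ so that $C_\tau|W|\le\tau/2$, and then choose $\kappa$. The required bound holds for all small $\varrho$. ∎

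### 4.3 Proof of Theorem 2

If $f$ is subanalytic, put $p=f$. Otherwise let $p$ be its Taylor polynomial of order $\lceil\alpha\rceil+2$. In both cases, Lemma 1(a) gives
$$|p-f|+r\|\nabla p-\nabla f\|=o(r^{\alpha+2})=o(f)\quad\text{as }r\to0.$$
Let $V$ be given by Proposition 1. Fix $\nu\in(0,1/12)$ with $6\nu<1-\lambda/4$, and then a small $\rho_1>0$.

**One step.** Let $C_\nu r_n\le r\le\rho_1$, and write $\Delta=f_n(\theta)-f_n^*$. For small $\rho_1$ we have
$$\Lambda(f)\ge\Lambda(r)\ge1,\qquad \|\nabla V\|\le2r\Lambda(r),\qquad r\|\nabla f_n-\nabla p\|\le2\nu f.$$
By (5) and Lemma 1(b),
$$\langle\nabla V,\nabla f_n\rangle\ge p\Lambda(p)-Cp-4\nu f\Lambda(r)\ge(1-5\nu)f\Lambda(f)\ge(1-6\nu)\Delta\Lambda(f).\tag{9}$$
In particular $\nabla f_n\ne0$. Put $s=\Delta/\|\nabla f_n\|$, so that the step has length $\lambda s$. The Cauchy–Schwarz inequality in (9) gives $s\le4r$, and hence $\|\theta^+\|\le17r$.

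Lemma 1 also gives $\|\nabla f_n\|^2\le Cr^\beta f$. Therefore
$$s^2\ge cfr^{-\beta},\qquad \Lambda(\lambda s)\le\tfrac12\Lambda(f)+C.$$
Substituting into (4), and taking $\rho_1$ small, we obtain
$$V(\theta^+)-V(\theta)\le-\lambda s^2\big[(1-6\nu-\lambda/4)\Lambda(f)-C\big]\le-cfr^{-\beta}\Lambda(r).\tag{10}$$
Together with $f\ge cr^{\alpha+2}$ and (3), this yields
$$V(\theta^+)\le(1-cr^{\alpha-\beta})V(\theta).\tag{11}$$

**Counting the steps.** Let $\psi(r)=r^2\Lambda(r)$. For $r\le17\rho_1$ we may assume that $\psi$ is increasing and that $\psi/4\le V\le\psi$. Choose $\rho_0<\rho_1$ with $\psi(\rho_0)\le\psi(\rho_1)/4$. By induction, until time $T(R)$ the iterates stay in $\mathbb B(\rho_1)$ and $V$ decreases.

Fix $R'\in[R,\rho_1]$. At each time before $T(R)$ with $R'<r\le2R'$, the value of $V$ lies in $[\psi(R')/4,4\psi(R')]$. By (11), it is then multiplied by at most $1-c(R')^{\alpha-\beta}$. There are thus at most $C(R')^{-(\alpha-\beta)}$ such times. Summing over $R'=2^jR\le\rho_1$ proves the theorem. ∎

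### 4.4 Proof of Corollary 1

Take $p=\Delta=f$ in the preceding proof. Near the origin, the bounds $f\le Cr^2$ and $\|\nabla f\|^2\le Cf$ follow from smoothness and nonnegativity alone. Hence (9) and (10) hold with $\beta=\nu=0$ wherever $f>0$. They give $\|\theta^+\|\le17r$ and
$$V(\theta^+)\le V(\theta)-cf(\theta).$$
So orbits that start close enough to $\theta^*$ remain in any prescribed neighborhood, and $f(\theta^t)\to0$. Every cluster point is then a local minimizer with value zero. The same stability statement, applied at that cluster point, shows that the orbit converges to it. ∎

### 4.5 Proof of Theorem 3

Fix a small $\tau'>0$. Choose a smooth, positive, 1-periodic function $k$ with mean $\alpha+2$ such that $k(v)=1/(1+e^{-v})$ for $|v|\le(1-\tau')/2$. Define $f(0)=0$ and
$$f(\theta)=\exp\int_0^{\log r}k(v)\,dv.$$
Then $f(e\theta)=e^{\alpha+2}f(\theta)$. It follows that $f\asymp r^{\alpha+2}$ and $\|\nabla^if\|\le C_ir^{\alpha+2-i}$ for all $i$. This gives (W.1) with $\beta=\alpha$, and shows that $f\in C^{\lceil\alpha\rceil+1}$. The identity $\|\nabla f\|=k(\log r)f/r$ gives (W.2).

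The population map is $\theta\mapsto(1-1/k(\log r))\theta$. For a negative integer $j$, consider the shell $|\log r-j|\le(1-\tau')/2$. On this shell the map equals $-e^j\theta/r$, so its image lies in the interior of the shell. For small $\varepsilon$, Lemma 1(b) shows that every admissible sample map also preserves the shell.

Let $G$ be the union of the interiors of these shells. Its complement occupies a fraction at most $C_d\tau'$ of every small ball, and we choose $\tau'\le\tau/C_d$. ∎

## 5 Discussion

For regular losses, the logarithmic complexity found in [1] survives the removal of convexity. It does not survive any gap between the two exponents. Compared with the bound $O(r_n^{-\alpha})$ for a fixed step size, the Polyak rule then saves exactly the factor $r_n^\beta$ in the worst case.

The constants in Theorem 2 depend on the loss through a stratification and are not explicit. All our results use the exact optimal value $f_n^*$, as does the main theorem of [1]. Finally, for polynomial losses the slow initial point in Theorem 1(i) depends on the sample, and we make no claim about typical initial points for those losses.

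## Appendix A. Proof of Proposition 1

We work in $\mathbb R^{d+1}$. Let $A_0=\mathbb B(\rho)\times\{0\}$, let $A_1$ be the graph of $p$ over $\mathbb B(\rho)$, and put $X=A_0\cup A_1$. We will construct a function on $X$ whose gradient is tangent to both sets. Comparing this gradient at $(\theta,0)$ and $(\theta,p(\theta))$ will give (5).

### A.1 Results from subanalytic geometry

We use three published facts.

**(F1) Lipschitz stratification** (introduced by Mostowski [10]; existence in [12] and [13, Theorem 2.6]; extension property in [11, Proposition 1.5]). There are closed subanalytic sets $X^0\subset\dots\subset X^d=X$ with the following properties.

- Each $S^j=X^j\setminus X^{j-1}$, where $X^{-1}=\emptyset$, is empty or a $j$-dimensional $C^1$ submanifold.
- Each of $\{0\}$, $A_0$ and $A_1$ is a union of connected components of the sets $S^j$.
- Write $\mathsf T_x$ for the tangent space of $S^j$ at $x\in S^j$, and call a vector field $\zeta$ *stratified* if $\zeta(x)\in\mathsf T_x$. If $X^{j-1}\subset K\subset X^j$ and $j\ge1$, every $L$-Lipschitz stratified field on $K$ extends to a $CL$-Lipschitz stratified field on $X^j$.

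The set $X^0$ is finite and contains the origin. Stratified fields vanish on it.

**(F2) Short paths** [14]. Every bounded subanalytic set is a finite union of sets $E$ such that any two points $x,y\in E$ are joined by a path in $E$ of length at most $C\|x-y\|$.

**(F3) Uniformization and normal crossings** (due to Hironaka; see [15, Theorem 0.1 and Section 4]). Let $Z$ be a compact subanalytic set, and let finitely many polynomials $g$ be given. Then $Z$ is a finite union of sets $\varphi([-\frac12,\frac12]^k)$, where $\varphi:(-1,1)^k\to Z$ is analytic and each $g\circ\varphi$ is either identically zero or a monomial times a nowhere vanishing analytic function.

### A.2 The model Hessian

For $x\in S^j$ with $j\ge1$, let $D(x)=\operatorname{dist}(x,X^{j-1})$. For $x\in X$, let $Q_x$ be the orthogonal projection onto $\mathsf T_x^\perp$. Let $\sigma(x)$ be the set of values at $x$ of all 1-Lipschitz stratified fields on $X$. This is a compact, convex, symmetric subset of $\mathsf T_x$, and
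$$\sigma(y)\subset\sigma(x)+\|x-y\|\mathbb B,\qquad \mathsf T_x\cap cD(x)\mathbb B\subset\sigma(x).\tag{12}$$
The first inclusion is immediate. For the second, use (F1) repeatedly to extend the field that is zero on $X^{j-1}$ and has a given value at $x$.

By (12), $\|Q_xv\|\le\|x-y\|$ for $v\in\sigma(y)$. If $x,y\in S^j$, their tangent spaces have equal dimension, so
$$\|Q_x-Q_y\|=\|Q_x(I-Q_y)\|\le C\|x-y\|/D(y).\tag{13}$$
Decompose each $S^j$ into pieces $E$ by (F2). Integrating (13) along a short path gives
$$\|Q_y(x-y)\|\le C\|x-y\|^2/D(y)\tag{14}$$
for $x,y\in E$. By continuity, this extends to $x,y\in\overline E\cap S^j$.

By John's theorem, there is a symmetric positive semidefinite matrix $\Sigma_x$ with $\Sigma_x\mathbb B\subset\sigma(x)\subset\sqrt{d+1}\,\Sigma_x\mathbb B$. Its range is $\mathsf T_x$, and its nonzero eigenvalues are at least $cD(x)$. For $s>0$, define
$$H(x,s)=-\tfrac12\log(\Sigma_x^2+s^2I).$$
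This will be the Hessian of $V$ near $x$ at scale $s$, up to a bounded error. It has two properties:
$$\|H(x,s)-H(y,s')\|\le C+|\log(s/s')|\qquad\text{if }\|x-y\|=O(s),\tag{15}$$
$$\big(\Lambda(s)I-H(x,s)\big)v\in\sigma(x)\qquad\text{if }\|v\|\le s.\tag{16}$$

For (15), comparing support functions in (12) shows that $\Sigma_x^2+s^2I$ and $\Sigma_y^2+s^2I$ are within a constant factor as quadratic forms. The matrix logarithm is operator monotone, so $H(x,s)-H(y,s)=O(1)$. Changing $s$ to $s'$ costs at most $|\log(s/s')|$.

For (16), write $\Lambda(s)I-H(x,s)=s^{-1}\Sigma_x\,\omega(\Sigma_x/s)$, where $\omega(t)=\log(1+t^2)/(2t)\in[0,1]$ and $\omega(0)=0$.

### A.3 Auxiliary results

The first lemma supplies candidate gradients on any set with a bounded number of points.

**Lemma 2.** *For every $F\subset X$ with at most $d+3$ points, there are vectors $w(x)\in\mathsf T_x$, $x\in F$, such that for distinct $x,y\in F$,*
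$$w(x)-w(y)=\Lambda(\|x-y\|)(x-y)+O(\|x-y\|).\tag{17}$$
*The implied constant does not depend on $F$.*

*Proof.* List the points as $x_i\in S^{j_i}$. Apply (F3) to $Z=\prod_iX^{j_i}$, taking for the polynomials $g$ all coordinates of all differences between factors. Only finitely many sets $Z$ and maps $\varphi$ occur.

Write $(x_i)_i=\varphi(u)$ with $u\in[-\frac12,\frac12]^k$. Put $v_l=u_l\Lambda(|u_l|)$, with $v_l=0$ if $u_l=0$. Let $(w(x_i))_i$ be the velocity of $t\mapsto\varphi(u+tv)$ at $t=0$. Since $S^j$ is open in $X^j$, we have $w(x_i)\in\mathsf T_{x_i}$.

If $g(\varphi(u))=0$, then $g$ vanishes along this curve. Otherwise $g\circ\varphi$ equals $\prod_lu_l^{a_l}$ times a nonvanishing function, and its derivative along the curve is
$$g\cdot\Big(\sum_la_l\Lambda(|u_l|)+O(1)\Big)=g\Lambda(|g|)+O(|g|).$$
If $g$ is a coordinate of a difference of length $s$, then $|g|\log(s/|g|)\le s$. This gives (17). ∎

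Call a pair $(V,\xi)$, consisting of a function and a vector field on a closed set $K\subset X$, a *good jet* if $\xi$ is stratified and, for distinct $x,y\in K$ with $s=\|x-y\|$,
$$V(x)=V(y)+\langle\xi(y),x-y\rangle+\tfrac12\langle H(y,s)(x-y),x-y\rangle+O(s^2),\tag{18}$$
$$\xi(x)=\xi(y)+H(y,s)(x-y)+O(s).\tag{19}$$
In the next two lemmas, $(V,\xi)$ is a good jet on $K$, where $X^{j-1}\subset K\subset X^j$ and $j\ge1$. We write $h(x)=\operatorname{dist}(x,K)$, and $\bar x$ for a point of $K$ nearest to $x$.

The *chain* of a point $z\in K$ starts at $z_0=z$. If $z_i\in S^l$ with $l\ge1$, then $z_{i+1}$ is a point of $X^{l-1}$ nearest to $z_i$. The chain lies in $K$, has at most $d+1$ points, and ends in $X^0$.

**Lemma 3.** *If $w$ is given by Lemma 2 on a set containing the chain of $z$, then $\xi(z)-w(z)\in C\sigma(z)$.*

*Proof.* Put $\eta=\xi-w$, which vanishes at the end of the chain. By (16), (17) and (19),
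$$\eta(z_i)-\eta(z_{i+1})\in\sigma(z_{i+1})+CD(z_i)\mathbb B.$$
If $\eta(z_{i+1})\in C\sigma(z_{i+1})$, the first inclusion in (12) gives $\eta(z_i)\in C\sigma(z_i)+CD(z_i)\mathbb B$. The second summand is tangent at $z_i$, because the first summand and $\eta(z_i)$ are. The second inclusion in (12) absorbs it into $C\sigma(z_i)$. Backward induction proves the claim. ∎

The next lemma adapts Whitney's extension construction [16, Chapter VI].

**Lemma 4.** *The pair $(V,\xi)$ extends to a pair $(V,g)$ on $X$ that satisfies (18) and (19) with $H(y,s+h(y))$ in place of $H(y,s)$. The field $g$ need not be stratified.*

*Proof.* For $z\in K$ and $s>0$, put
$$\pi_{z,s}(x)=V(z)+\langle\xi(z),x-z\rangle+\tfrac12\langle H(z,s)(x-z),x-z\rangle.$$
Suppose that $z,z'\in K$, $\|z-z'\|=O(s)$, $s'=O(s)$ and $\|x-z'\|=O(s')$. We claim that
$$\nabla^i(\pi_{z',s'}-\pi_{z,s})(x)=O(s^{2-i})\tag{20}$$
for $i=0,1$, and also for $i=2$ when $s'\asymp s$. At $x=z'$, the cases $i=0,1$ follow from (15), (18) and (19), since $t|\log(t/s)|=O(s)$ whenever $t=O(s)$. By (15), the two Hessians differ by $O(1+|\log(s/s')|)$. Taylor's formula and the same bound on $t|\log(t/s)|$ give the remaining cases.

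Take a Whitney partition of unity $(\chi_l)$ on the complement of $K$. The supports have bounded overlap. The $l$-th support has diameter $s_l$ comparable to its distance from $K$, and $\|\nabla^i\chi_l\|\le Cs_l^{-i}$. Let $z_l\in K$ be nearest to this support. Off $K$, define
$$V=\sum_l\chi_l\pi_{z_l,s_l},\qquad g=\nabla V,$$
and on $K$ put $g=\xi$. By (20), for $x\notin K$,
$$\nabla^i(V-\pi_{\bar x,h(x)})(x)=O(h(x)^{2-i}),\qquad i=0,1,2.\tag{21}$$

Now take distinct $x,y\in X$ and let $s=\|x-y\|$. If $s\le h(y)/2$, then (15) and (21) give $\nabla^2V=H(y,s+h(y))+O(1)$ on the segment from $y$ to $x$. Taylor's formula proves the lemma for this pair.

If $s>h(y)/2$, then $h(x),h(y)\le3s$. By (20) and (21), at both $x$ and $y$ the pair $(V,g)$ agrees with $(\pi_{\bar y,s},\nabla\pi_{\bar y,s})$ up to errors $O(s^2)$ and $O(s)$. This quadratic has Hessian $H(y,s+h(y))+O(1)$ by (15), which again proves the lemma. ∎

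### A.4 Construction of the Lyapunov function

The zero pair is a good jet on the finite set $X^0$. We extend it to $X$ by adding the closures of the finitely many pieces $E\subset S^j$ one at a time, in order of increasing $j$.

Suppose that we have a good jet on $K$, with $X^{j-1}\subset K\subset X^j$, and let $E\subset S^j$ be the next piece. Take $(V,g)$ from Lemma 4. On $K'=K\cup\overline E$, define
$$\mu(x)=Q_xg(x),\qquad \xi(x)=g(x)-\mu(x).$$
Then $\xi$ is stratified, and it is unchanged on $K$. We must check (18) and (19) on $K'$.

**Size of the correction.** Let $y\in K'\setminus K$. Take any $w$ from Lemma 2 on a set containing $y$ and the chain of $\bar y$. Lemma 4 and (17) give
$$g(y)-w(y)=\xi(\bar y)-w(\bar y)+\big(H(\bar y,h(y))-\Lambda(h(y))I\big)(y-\bar y)+O(h(y)).$$
By Lemma 3, (16) and (12), we can therefore write
$$g(y)-w(y)=v+b,\qquad v\in C\sigma(y),\quad\|b\|\le Ch(y).\tag{22}$$
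In particular, $\mu(y)=Q_yb=O(h(y))$.

Now let $x,y\in K'$ be distinct, with $s=\|x-y\|$.

**Pairs with $s\ge h(y)$.** Here $h(x)\le2s$, so $\mu(x)$ and $\mu(y)$ are $O(s)$. Also $H(y,s+h(y))=H(y,s)+O(1)$. Thus (18) and (19) follow from Lemma 4.

**Pairs with $s<h(y)$.** Both points lie in $\overline E\cap S^j$, and $h:=h(y)\le D(y)$. The matrix $H(y,s)-H(y,s+h)$ is bounded on $\mathsf T_y$, where the eigenvalues of $\Sigma_y$ are at least $ch$. On $\mathsf T_y^\perp$ it is the scalar $\log(1+h/s)\le h/s$. By (14),
$$\big(H(y,s)-H(y,s+h)\big)(x-y)=O(s).$$
Hence $(V,g)$ satisfies (18) and (19) for this pair. It remains to show that subtracting $\mu$ preserves both.

For (18), the bound (14) gives
$$\langle\mu(y),x-y\rangle=\langle\mu(y),Q_y(x-y)\rangle=O\big(hs^2/D(y)\big)=O(s^2).$$

For (19), choose $w$ in (22) on a set that also contains $x$. Subtracting (17) from (19) for $g$, and using (16), we obtain
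$$g(x)-w(x)=v'+b+O(s),\qquad v'\in C\sigma(y).$$
By (12) and (13),
$$\mu(x)-\mu(y)=Q_xv'+(Q_x-Q_y)b+O(s)=O(s).$$
Thus $(V,\xi)$ is a good jet on $K'$. After finitely many steps we have a good jet on $X$ that vanishes at the origin.

**Conclusion.** Write $V(\theta)$ for $V(\theta,0)$. At points of $A_0$ we have $\mathsf T_x\subset\mathbb R^d\times\{0\}$. Since $\|H(y,s)\|\le C+|\log s|$, (18) and (19) show that $V$ is $C^1$ on the open ball and that $\xi(\theta,0)=(\nabla V(\theta),0)$.

At the origin $H(0,s)=\Lambda(s)I$, which gives (3). At every point $H(y,s)\preceq\Lambda(s)I$, which gives (4).

For (5), let $p=p(\theta)>0$, $y=(\theta,0)$ and $x=(\theta,p)$. The vector $x-y$ is orthogonal to $\mathsf T_y$, so $H(y,p)(x-y)=\Lambda(p)(x-y)$. By (19),
$$\xi(x)=\big(\nabla V(\theta),\,p\Lambda(p)\big)+O(p).$$
The vector $\xi(x)$ is tangent to the graph $A_1$, so it is orthogonal to the bounded vector $(\nabla p(\theta),-1)$. Taking the inner product gives (5). ∎
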